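# Cube-Root Communication for Federated Optimization with Bounded Hessian Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

ProxSkip solves strongly convex federated problems in $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ communication rounds. This only ties accelerated gradient descent, and the guarantee does not improve with infinitely many local steps. We show that local computation can do polynomially better on a natural class. Suppose that client $i$ holds $\frac\mu2\|x\|^2$ plus a convex $C^2$ loss whose Hessian has trace at most $\Lambda_i$ everywhere, and let $\kappa_{\rm tr}$ be the average of $\Lambda_i/\mu$. We give a deterministic method that needs $\widetilde{\mathcal O}(\kappa_{\rm tr}^{1/3}\log(1/\varepsilon))$ rounds, each averaging one vector per client. The bound is independent of the dimension and the number of clients, requires no similarity between clients, and beats $\sqrt\kappa$ when $\kappa_{\rm tr}\ll\kappa^{3/2}$. The clients use their local computation to train the covariance of a Gaussian perturbation of the model. We prove that the exponent $1/3$ is optimal for deterministic coordinate-free clients, and that methods which evaluate derivatives at one point per round need $\widetilde\Omega(\sqrt{\kappa_{\rm tr}})$ rounds on the same class. The upper bound also holds with stochastic gradients of bounded variance. Our bounds count communication only.

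## 1. Introduction

Federated optimization asks $n$ clients to solve

$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x),$$

where only client $i$ can access $f_i$. Usually each $f_i$ is assumed $L$-smooth and $\mu$-strongly convex, with condition number $\kappa=L/\mu$. The expensive operation is averaging a vector across the clients. This is the proximal operator of the consensus constraint.

Local training tries to replace communication by computation. ProxSkip (Mishchenko et al., 2022) showed that local gradient steps with control variates need only $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ rounds. Hu and Huang (2023) sharpened its analysis and extended this bound to stochastic gradients. They also studied the continuous limit, ODEProx, in which the clients follow a gradient flow between rounds. Although ODEProx takes infinitely many local steps, its guarantee is again of order $\sqrt\kappa$. Accelerated gradient descent reaches the same order with one gradient per round.

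What, then, can unlimited local computation buy? In terms of $\kappa$ alone, the order $\sqrt\kappa$ is optimal for a broad family of methods (Arjevani & Shamir, 2015). The usual way around this bound is to assume similar clients (Shamir et al., 2014). But Hu and Huang point out that $\kappa$ is a coarse, global summary of local behavior. In particular, it does not record *how many* directions have large curvature at a given point. The trace of the Hessian does, and for losses such as multiclass logistic regression it is bounded independently of the dimension.

For quadratics, a trace bound is known to give a cube-root rate. Liu et al. (2023) prove this, together with bounds for non-quadratic functions that depend on a Lipschitz constant of the Hessian. Cubic rates were recently obtained when the domain is a known small set, such as the $\ell_1$ ball (Loginov et al., 2026; Martínez-Rubio et al., 2026). Gaussian smoothing (Duchi et al., 2012) and ball acceleration (Bubeck et al., 2019; Carmon et al., 2020) give few outer steps, but each step is a subproblem involving many vectors. Closest to our proof is the $\widetilde{\mathcal O}(\varepsilon^{-2/3})$ matrix–vector bound for matrix games of Karmarkar et al. (2026). We borrow from it the ideas of stabilizing a matrix by entropy and of accounting for its changes over dyadic intervals.

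A general convex loss has no fixed matrix or small domain to exploit, and its stiff directions can change from point to point. We overcome this with local computation. Our contributions are as follows:

- In Section 3 we give a method, NoiseFit, that needs $\widetilde{\mathcal O}(\kappa_{\rm tr}^{1/3}\log(1/\varepsilon))$ rounds under a pointwise trace bound, for any number of arbitrarily heterogeneous clients.
- In Section 4 we show that the exponent $1/3$ is optimal for deterministic coordinate-free clients, whatever the server does.
- We also show that the exponent cannot go below $1/2$ with one evaluation point per round. On this class, local computation therefore beats every such method, including momentum, quasi-Newton and cutting-plane methods.
- In Section 5 we explain our main tool, a smoothing of the loss whose Bregman divergence controls the movement of its stiff directions.
- In Section 6 we treat stochastic gradients, finite-precision messages, convex losses, and nonsmooth losses of small Gaussian width.

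| Method | Communication rounds |
|---|---|
| Accelerated gradient descent | $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ |
| ProxSkip, ODEProx, SProxSkip | $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ |
| One evaluation point per round (Theorem 4.3) | $\Omega(\sqrt{\kappa_{\rm tr}/\log\kappa_{\rm tr}})$ |
| **NoiseFit (Theorem 3.1)** | $\widetilde{\mathcal O}(\kappa_{\rm tr}^{1/3}\log(1/\varepsilon))$ |
| Coordinate-free clients (Theorem 4.2) | $\Omega(\kappa_{\rm tr}^{1/3})$ |

Table 1: Round complexity. The last three rows are under Assumption 2.2. The lower bounds hold at constant relative accuracy.

These are complexity results. The constants in NoiseFit are large, its local and server computations are heavy, and we report no experiments.

## 2. Preliminary

In a *round*, each client submits one vector in $\mathbb R^d$ and the average becomes known. Computation between rounds is not counted. We recall the benchmark.

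**Theorem 2.1** (Hu & Huang, 2023, Corollaries 4.2 and 6.7)**.** *For $L$-smooth, $\mu$-strongly convex losses and tuned parameters, ODEProx reaches expected squared error $\mathcal O(\varepsilon)$ in $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ expected rounds. For small $\varepsilon$, so does SProxSkip with unbiased gradients of bounded variance.*

We work under the following assumption.

**Assumption 2.2** (Bounded trace)**.** Each $f_i=\phi_i+\frac\mu2\|\cdot\|^2$, where $\mu>0$, $\phi_i$ is convex and $C^2$, and

$$\operatorname{tr}\nabla^2\phi_i(x)\le\Lambda_i\qquad\text{for all }x\in\mathbb R^d .$$

The constants $\mu$ and $\Lambda_i>0$ are known. We put $\Lambda=\frac1n\sum_i\Lambda_i$ and $\kappa_{\rm tr}=\Lambda/\mu$, enlarging the $\Lambda_i$ if necessary so that $\kappa_{\rm tr}\ge1$.

*Remark 2.3.* The softmax cross-entropy of a sample with features $a$ and predicted probabilities $p$ has Hessian $(\operatorname{diag}p-pp^\top)\otimes aa^\top$. Its trace is at most $\|a\|^2$. So $\Lambda_i$ can be the mean squared feature norm of client $i$, for any dimension and any number of classes.

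We write $x_\star$ for the minimizer of $F$ and $F_\star=F(x_\star)$. The Bregman divergence of $G$ is $D_G(y,x)=G(y)-G(x)-\langle\nabla G(x),y-x\rangle$. Throughout, $\xi\sim\mathcal N(0,I_d)$, and tildes hide powers of $\log(2\kappa_{\rm tr})$. The upper bound uses two classical facts.

**Lemma 2.4** (Lovász & Vempala, 2007)**.** *Under a log-concave probability density, every closed halfspace containing the centroid has mass at least $1/e$.*

**Lemma 2.5** (Šidák, 1967)**.** *For centered jointly Gaussian variables $X_j$ and numbers $c_j\ge0$, we have $\mathbb P(|X_j|\le c_j\ \forall j)\ge\prod_j\mathbb P(|X_j|\le c_j)$.*

## 3. New Method

Fix a noise scale $s>0$ and an integer $\ell\ge3$, and let $\lambda_i=\Lambda_i/(e^{\ell-1}-1)$. For a symmetric $d\times d$ matrix $A$, define

$$J_i(x,A)=\mathbb E\,\phi_i\big(x+s(\ell I-A)\xi\big)+\lambda_is^2\operatorname{tr}(e^A-I-A).\tag{1}$$

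The first term is the loss under injected noise. The second charges for reducing that noise. The local and global surrogates are

$$\tilde\phi_i(x)=\min_AJ_i(x,A),\qquad G(x)=\frac1n\sum_{i=1}^n\tilde\phi_i(x)+\frac\mu2\|x\|^2 .\tag{2}$$

The function $J_i$ is jointly convex, as in Gaussian variational inference (Challis & Barber, 2013). The exponential penalty is what makes our analysis work.

We use two subroutines.

**Round$(x)$.** Each client holds $x$ fixed, finds the minimizer $A_i(x)$ of (1), and submits
$$\mathbb E\,\nabla\phi_i\big(x+s(\ell I-A_i(x))\xi\big)+\mu x .$$
The average of these vectors is $\nabla G(x)$.

**Search$(a,b)$.** Start with the segment $[a,b]$ and repeat $7\ell$ times: call Round at the midpoint, obtaining $\hat g$; keep the half nearer to $a$ if $\langle\hat g,b-a\rangle>0$, and the other half otherwise. Return the midpoint of the last segment.

**Algorithm 1** NoiseFit (one phase)

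1. Input: $x_0$ and $\Delta>0$ with $F(x_0)-F_\star\le\Delta$. Parameters are given in Section 3.1.
2. Set $\pi=\mathcal N(x_0,\rho^2I)$, $K_0=\mathbb R^d$, $V_0=\{0\}$, $\hat x=x_0$.
3. **for** $t=1,\dots,N$ **do**
4. $\quad z_t\leftarrow$ centroid of $\pi$ restricted to $K_{t-1}$
5. $\quad\bar x_t\leftarrow$ average of $x_{t-2^j}$ over all $j\ge0$ such that $2^j$ divides $t$
6. $\quad y_t\leftarrow\text{Search}(\bar x_t,z_t)$ and $\hat g_t\leftarrow\text{Round}(y_t)$
7. $\quad K_t\leftarrow K_{t-1}\cap\{z:\langle\hat g_t,z-z_t\rangle\le0\}$
8. $\quad w_t\leftarrow$ component of $\hat g_t$ orthogonal to $V_{t-1}$
9. $\quad v_t\leftarrow w_t/\|w_t\|$ if $\|w_t\|>\theta$, and $v_t\leftarrow0$ otherwise
10. $\quad V_t\leftarrow V_{t-1}+\operatorname{span}(v_t)$ and $x_t\leftarrow y_t-\eta v_t$
11. $\quad\hat x\leftarrow\text{Search}(\hat x,y_t)$
12. **end for**; **return** $\hat x$

Outside Round, the algorithm is a deterministic function of the averages. A server can run it, in which case the clients keep no state. Alternatively, every client can run a copy, and each round is then exactly one call to the consensus proximal operator.

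**Theorem 3.1.** *Under Assumption 2.2, Algorithm 1 uses at most $15\ell N$ rounds and returns $\hat x$ with $F(\hat x)-F_\star\le\Delta/2$. This remains true if each output of Round has an arbitrary error of norm at most $\delta$.*

*Consequently, given $\Delta_0\ge F(x_0)-F_\star$ and $0<\varepsilon\le\Delta_0/2$, restarting with $\Delta=\Delta_0,\Delta_0/2,\dots$ gives $F(\hat x)-F_\star\le\varepsilon$ in*

$$\mathcal O\Big(\kappa_{\rm tr}^{1/3}\,\log^{11/3}(2\kappa_{\rm tr})\,\log\frac{\Delta_0}{\varepsilon}\Big)$$

*rounds. The implied constant is absolute.*

### 3.1. Parameter Selection

Let $\ell$ be the smallest positive integer such that $N=2^{\ell-1}$ satisfies

$$N^3\ge2^{38}\ell^8\kappa_{\rm tr}.\tag{3}$$

Then $\ell\ge14$, $N\ge64$ and $\kappa_{\rm tr}\le N^3$. By minimality, $\ell=\mathcal O(\log(2\kappa_{\rm tr}))$ and $N=\mathcal O(\kappa_{\rm tr}^{1/3}\ell^{8/3})$.

Put $R=\sqrt{2\Delta/\mu}$, so that $\|x_0-x_\star\|\le R$. The other parameters are

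$$s=\frac1{2\ell}\sqrt{\frac\Delta\Lambda},\qquad\eta=\frac s{8\ell},\qquad\rho=\frac{2R}{\sqrt N},\qquad\theta=\frac{\sqrt{\mu\Delta N}}{136},\qquad\delta=\frac{\Delta}{128N^2R}.\tag{4}$$

The centroid in Line 4 lies in $x_0+\operatorname{span}(\hat g_1,\dots,\hat g_{t-1})$, so computing it is a log-concave integration in fewer than $N$ dimensions. The proof only needs every closed halfspace containing $z_t$ to hold a third of the mass of $K_{t-1}$.

## 4. Lower Bounds

A lower bound must restrict the messages, because one real number can encode an entire loss. We allow unlimited local computation but require that it not depend on the coordinate system.

**Definition 4.1** (Coordinate-free clients)**.** In each round, an arbitrary randomized server sends each client one vector and any scalars. The client replies with vectors and scalars that are deterministic functions of $f_i$ and everything it has received. If, for an orthogonal $O$, we replace $f_i$ by $f_i\circ O^\top$ and each received vector $u$ by $Ou$, then the vector replies are multiplied by $O$ and the scalar replies are unchanged. The server produces the output.

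This covers the exact versions of NoiseFit, ProxSkip, ODEProx, and methods with local proximal or Newton steps. Random coins can be supplied by the server.

**Theorem 4.2.** *There is an absolute $c>0$ such that the following holds for all large $\kappa_{\rm tr}$, with $\mu=1$ and some $\Delta>0$ known to the method. For every method with coordinate-free clients and at most $c\kappa_{\rm tr}^{1/3}$ rounds, there is a quadratic instance of Assumption 2.2 with $n=2$ and $F(0)-F_\star\le\Delta$ on which $F(\hat x)-F_\star\ge\Delta/160$ with probability at least $0.7$.*

The next theorem shows that the local computation cannot be removed.

**Theorem 4.3.** *There is an absolute $c>0$ such that the following holds for all large $\kappa_{\rm tr}$, with $\mu=1$ and some $\Delta>0$ known to the method. Suppose a randomized method sees the losses only through their values, gradients and Hessians at a total of at most $c\sqrt{\kappa_{\rm tr}/\log\kappa_{\rm tr}}$ adaptively chosen points. Then there is an instance of Assumption 2.2 with $F(0)-F_\star\le\Delta$ on which $F(\hat x)-F_\star\ge\Delta/5$ with probability at least $0.7$.*

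Thus one evaluation point per round forces $\widetilde\Omega(\sqrt{\kappa_{\rm tr}})$ rounds. Matching Theorem 3.1 with such an oracle requires $\widetilde\Omega(\kappa_{\rm tr}^{1/6})$ evaluation points per round on average.

## 5. Main Idea of Proof

### 5.1. Intuition

Lines 4, 6 and 7 form a center-of-gravity method under a Gaussian prior (cf. Gilad-Bachrach et al., 2004), coupled with a line search as in geometric descent (Bubeck et al., 2015). Each cut removes a constant fraction of the prior mass. While the iterates are suboptimal, each cut also leaves a margin around $x_\star$.

These two facts become incompatible after $N$ cuts if all the gradients lie within distance $\theta$ of a subspace of dimension about $N/\log N$. So we must show that $v_t\ne0$ only rarely.

When $v_t\ne0$, the slope along $v_t$ is large. The step in Line 10 then either decreases the objective or meets large curvature. The nonzero $v_t$ are orthonormal, so for a quadratic their curvatures sum to at most the trace.

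For other losses this argument fails. The function $\log\sum_je^{x_j}$ has Hessian trace at most $1$. Yet wherever coordinates $2j-1$ and $2j$ tie and dominate the rest, its curvature along $(e_{2j-1}-e_{2j})/\sqrt2$ is nearly $1/2$. A trajectory can therefore meet $\lfloor d/2\rfloor$ orthogonal stiff directions.

The surrogate makes such changes costly: its stiff directions cannot move without a matching Bregman divergence. The averaging in Line 5 limits the total divergence at every dyadic time scale.

### 5.2. Property of the Surrogate

Let $M_i(x)=\sqrt{\lambda_i}\,e^{A_i(x)/2}$, and let $M(x)\in\mathbb R^{nd\times d}$ stack the matrices $M_i(x)/\sqrt n$. These matrices are never communicated. The following lemmas hold under Assumption 2.2.

**Lemma 5.1** (Approximation)**.** *$G$ is convex and $(\Lambda+\mu)$-smooth, Round returns $\nabla G$, and $F\le G\le F+\Lambda s^2\ell^2/2$.*

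**Lemma 5.2** (Curvature)**.** *If $\|u\|\le s/\sqrt\ell$, then*
$$D_G(x+u,x)\le3\|M(x)u\|^2+\tfrac\mu2\|u\|^2 .$$
*For any orthonormal $u_1,\dots,u_m$ with $m\le2^{\ell-1}$, we have $\sum_j\|M(x)u_j\|^2\le(\ell+1)\Lambda$.*

**Lemma 5.3** (Stability)**.** *For all $x,y\in\mathbb R^d$,*
$$s^2\|M(y)-M(x)\|_F^2\le D_G(y,x).$$

Lemma 5.3 has no dimension factor and holds however far apart $x$ and $y$ are. Both sides also average over clients, which is why no similarity is needed. Appendix A contains the full proofs.

## 6. Extensions

### 6.1. Stochastic Gradients and Finite Precision

As with SProxSkip, gradient noise affects the local work but not the number of rounds.

**Corollary 6.1.** *Under Assumption 2.2, suppose each client only has unbiased stochastic gradients of variance at most $\sigma^2$. For $\beta\in(0,1)$, the accuracy and round bound of Theorem 3.1 hold with probability at least $1-\beta$ using*
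$$\operatorname{poly}\big(d,\ \kappa_{\rm tr},\ \sigma^2/(\mu\varepsilon),\ \log(\Delta_0/\varepsilon),\ 1/\beta\big)$$
*stochastic gradients per client per round, and $\mathcal O(\log(2nd\kappa_{\rm tr}))$ bits per coordinate of each client message.*

### 6.2. Convex and Nonsmooth Losses

**Corollary 6.2.** *Let the $\phi_i$ be convex, and suppose $\bar\phi=\frac1n\sum_i\phi_i$ has a minimizer of norm at most $R_0$. With the constants below known, an $\varepsilon$-minimizer of $\bar\phi$ can be found in the following number of rounds, up to logarithmic factors.*

1. *$(\Lambda R_0^2/\varepsilon)^{1/3}$, if the $\phi_i$ are $C^2$ with $\operatorname{tr}\nabla^2\phi_i\le\Lambda_i$, and $\varepsilon\le\Lambda R_0^2$.*
2. *$(wR_0/\varepsilon)^{2/3}$, if the $\phi_i$ are $w$-Lipschitz, $\mathbb E\phi_i(x+r\xi)\le\phi_i(x)+wr$ for all $x$ and $r>0$, and $\varepsilon\le wR_0$.*

For example, the multiclass hinge loss with $k\ge2$ classes and features of norm at most one satisfies the second condition with $w=2\sqrt{\ln k}$. For general Lipschitz losses, the standard dimension-free round bound is of order $1/\varepsilon$ (Scaman et al., 2018).

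## 7. Conclusion

Under a pointwise bound on the Hessian trace, the round complexity of strongly convex federated optimization with coordinate-free clients is $\kappa_{\rm tr}^{1/3}$, up to logarithmic factors in $\kappa_{\rm tr}$ and the accuracy. With one evaluation point per round, the exponent cannot go below $1/2$. Local computation thus has a polynomial advantage over momentum on this class, even for heterogeneous clients.

Our lower bounds do not capture the factor $\log(1/\varepsilon)$. It also remains open how little local work suffices, and whether the centroid step has a practical replacement.

## A. NoiseFit

### A.1. Useful Lemmas

We first work with one client and drop its index, so $\Lambda$ temporarily means $\Lambda_i$. Note that $0\preceq\nabla^2\phi\preceq\Lambda I$. This justifies the differentiations under expectations below.

Let $\Theta(A)=\operatorname{tr}(e^A-I-A)$. If $A$ and $A'$ have orthonormal eigenpairs $(a_k,u_k)$ and $(a'_j,u'_j)$, expanding the traces gives

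$$D_\Theta(A',A)=\sum_{j,k}\langle u'_j,u_k\rangle^2\big[e^{a'_j}-e^{a_k}-e^{a_k}(a'_j-a_k)\big].\tag{5}$$

For real $\tau$,
$$e^\tau-1-\tau-(e^{\tau/2}-1)^2=2(e^{\tau/2}-1-\tau/2)\ge0 .$$
So the bracket in (5) is at least $(e^{a'_j/2}-e^{a_k/2})^2$, and

$$D_\Theta(A',A)\ge\|e^{A'/2}-e^{A/2}\|_F^2 .\tag{6}$$

In particular, $\Theta$ is strictly convex. It is also nonnegative and coercive.

*Proof of Lemma 5.1.* The first term of $J$ is jointly convex and differentiable. By Jensen's inequality it is at least $\phi(x)$. Hence $A(x)$ exists and is unique, $\tilde\phi$ is convex, and $\tilde\phi\ge\phi$.

The heat equation gives $\frac{d}{d\tau}\mathbb E\phi(x+\sqrt\tau\xi)\le\Lambda/2$. Therefore $\tilde\phi(x)\le J(x,0)\le\phi(x)+\Lambda s^2\ell^2/2$.

The $\Lambda$-smooth function $J(\cdot,A(x))$ lies above the convex function $\tilde\phi$ and touches it at $x$. So $\tilde\phi$ is differentiable, $\nabla\tilde\phi(x)=\nabla_xJ(x,A(x))$, and $D_{\tilde\phi}(y,x)\le\Lambda\|y-x\|^2/2$. Averaging over clients proves the lemma. □

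**Lemma A.1.** *Let $A=A(x)$, $C=s(\ell I-A)$ and $H=\mathbb E\nabla^2\phi(x+C\xi)$. Then*
$$0\preceq A\preceq(\ell-1)I,\qquad H+\lambda I\preceq\lambda e^A,\qquad\lambda\operatorname{tr}(e^A-I)\le\ell\Lambda .$$

*Proof.* Gaussian integration by parts gives $\mathbb E[\nabla\phi(x+C\xi)\xi^\top]=HC$. Stationarity over symmetric matrices therefore reads
$$\tfrac12\big(H(\ell I-A)+(\ell I-A)H\big)=\lambda(e^A-I).$$
In an eigenbasis of $A$, this says
$$H_{jj}(\ell-a_j)=\lambda(e^{a_j}-1),\qquad H_{jk}(2\ell-a_j-a_k)=0\quad(j\ne k).$$

We have $0\le H_{jj}\le\Lambda$. If $a_j>\ell-1$, the left side of the first equation is at most $\Lambda$ and its right side exceeds $\Lambda$. So $a_j\le\ell-1$. The left side is then nonnegative, which gives $a_j\ge0$.

The second equation now shows that $H$ is diagonal in this basis. The first gives $H_{jj}\le\lambda(e^{a_j}-1)\le\ell H_{jj}$. Since $\operatorname{tr}H\le\Lambda$, the claims follow. □

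*Proof of Lemma 5.2.* Use the notation of Lemma A.1, and put
$$q=\lambda u^\top e^Au,\qquad Z(\xi)=u^\top\nabla^2\phi(x+C\xi)u .$$
That lemma gives $\mathbb EZ\le q$ and $0\le Z\le\Lambda\|u\|^2\le e^\ell q$.

For $\tau\in[0,1]$, let $h=\tau C^{-1}u$. Since $C\succeq sI$, we have $\|h\|^2\le1/\ell$. A Gaussian change of measure and Hölder's inequality with exponents $\ell/(\ell-1)$ and $\ell$ give
$$\mathbb EZ(\xi+h)=\mathbb E\big[Z(\xi)e^{\langle h,\xi\rangle-\|h\|^2/2}\big]\le(e^\ell q)^{1/\ell}q^{1-1/\ell}e^{(\ell-1)\|h\|^2/2}\le e^{3/2}q .$$
Because $\tilde\phi(x+u)\le J(x+u,A)$, Taylor's formula yields
$$D_{\tilde\phi}(x+u,x)\le\int_0^1(1-\tau)\,\mathbb EZ(\xi+\tau C^{-1}u)\,d\tau\le3q .$$

For the second claim, $e^A-I\succeq0$ and $m\le2^{\ell-1}\le e^{\ell-1}-1$. Hence
$$\sum_j\lambda u_j^\top e^Au_j\le\lambda m+\lambda\operatorname{tr}(e^A-I)\le(\ell+1)\Lambda .$$
Average both bounds over clients. □

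*Proof of Lemma 5.3.* Since $\nabla_AJ(x,A(x))=0$,
$$D_{\tilde\phi}(y,x)=D_J\big((y,A(y)),(x,A(x))\big)\ge\lambda s^2D_\Theta(A(y),A(x)).$$
The inequality drops the divergence of the first term of (1), which is convex. Apply (6) and average over clients. □

### A.2. Convergence Analysis

*Proof of Theorem 3.1.* From now on $\Lambda$ is again the average. Each iteration uses $14\ell+1\le15\ell$ rounds. Lemma 5.1 and (4) give

$$F\le G\le F+\Delta/8 .\tag{7}$$

Write $g_t=\nabla G(y_t)$, so that $\|\hat g_t-g_t\|\le\delta$. Put $\zeta=\Delta/(16N)$.

**Step 1 (bound the iterates).** By Lemma 2.4, $\pi(K_t)/\pi(K_{t-1})\in[1/3,2/3]$ when $\hat g_t\ne0$. The ratio is $1$ otherwise. Thus $\pi(K_t)\ge3^{-t}$.

The set $\{z:\langle z-z_t,z_t-x_0\rangle\ge0\}$ has $\pi$-mass at least $3^{-t}$ and at most $\exp(-\|z_t-x_0\|^2/(2\rho^2))$. Hence
$$\|z_t-x_0\|\le\rho\sqrt{2N\ln3}\le3R .$$
Since $\eta\le R$, induction puts $x_t$ and $y_t$ within $(3+t)R$ of $x_0$. So every point used by the algorithm lies in the ball $B$ of radius $2NR$ about $x_\star$.

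The function $G$ is $2\kappa_{\rm tr}\mu$-smooth, and $G(x_\star)-\inf G\le\Delta/8$ by (7). It follows that $\|\nabla G(x_\star)\|\le\kappa_{\rm tr}\mu R$. Using $\mu R^2=2\Delta$ and $\kappa_{\rm tr}\le N^3$, we obtain

$$\sup_B\|\nabla G\|\le5\kappa_{\rm tr}N\mu R\le\frac{10N^4\Delta}R,\qquad\|\hat g_t\|\le\frac{N^5\Delta}R .\tag{8}$$

**Step 2 (analyze the line search).** We claim that for $a,b\in B$, the point $y=\text{Search}(a,b)$ satisfies

$$\langle\nabla G(y),a-y\rangle\ge-\zeta,\qquad\langle\nabla G(y),b-y\rangle\ge-\zeta .\tag{9}$$

Let $h(\tau)=\langle\nabla G(a+\tau(b-a)),b-a\rangle$ on $[0,1]$. As $\|b-a\|\le4NR$, both $|h|$ and the Lipschitz constant of $h$ are at most $N^6\Delta$. Each observed value of $h$ has error at most $4NR\delta=\zeta/2$. The final interval $[\tau_-,\tau_+]$ has length $2^{-7\ell}$, and $2^{-7\ell}N^6\Delta\le\zeta/2$.

Let $\tau$ be its midpoint, so $\langle\nabla G(y),a-y\rangle=-\tau h(\tau)$. If $\tau_-=0$, then $\tau|h(\tau)|\le\zeta/2$. Otherwise the value observed at $\tau_-$ was nonpositive, so $h(\tau)\le\zeta$. This proves the first inequality, and the second is symmetric.

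By convexity, (9) implies $G(y)\le\min(G(a),G(b))+\zeta$. Line 11 therefore ensures

$$G(\hat x)\le\min_{1\le t\le N}G(y_t)+\Delta/16 .\tag{10}$$

**Step 3 (telescope over dyadic intervals).** Set $y_0=x_0$. For $j=0,\dots,\ell-1$, call $(t-2^j,t)$ an *edge of level $j$* if $1\le t\le N$ and $2^j$ divides $t$. Each level forms a path from $0$ to $N$, and there are fewer than $2N$ edges in total. Define
$$m=\dim V_N,\qquad p_t=D_G(x_t,y_t),\qquad\mathcal P=\sum_{t=0}^Np_t,\qquad\mathcal D=\sum_{\text{edges }(a,t)}D_G(x_a,y_t).$$

For $t\ge1$ we have $G(x_t)=G(y_t)-\eta\langle g_t,v_t\rangle+p_t$. So every edge $(a,t)$ satisfies
$$D_G(x_a,y_t)+\eta\langle g_t,v_t\rangle=G(x_a)-G(x_t)+p_t-\langle g_t,x_a-y_t\rangle .$$
We sum this identity over all edges, using the following bounds.

- On each level, the differences of $G$ telescope to $G(x_0)-G(x_N)\le9\Delta/8$, by (7).
- Each $t\ge1$ is the endpoint of at least one and at most $\ell$ edges.
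- The point $\bar x_t$ is the average of $x_a$ over the edges ending at $t$. By (9), the last terms sum to at most $2N\zeta=\Delta/8$.
- If $v_t\ne0$, then $\langle g_t,v_t\rangle\ge\theta-\delta\ge\theta/2$.

The result is

$$\mathcal D+\tfrac12\eta\theta m\le\ell(2\Delta+\mathcal P).\tag{11}$$

**Step 4 (bound the curvature along the trajectory).** Write $\mathsf M_t=M(y_t)$. For each edge $(a,t)$, pass through $M(x_a)$ and apply Lemma 5.3 twice. Each index starts at most $\ell$ edges, so (11) gives

$$\sum_{\text{edges }(a,t)}\|\mathsf M_t-\mathsf M_a\|_F^2\le\frac2{s^2}(\mathcal D+\ell\mathcal P)\le\frac{4\ell}{s^2}(\Delta+\mathcal P).\tag{12}$$

We now chain as in the Rademacher–Menshov inequality. Let $t_j=2^j\lfloor t/2^j\rfloor$. Then $t_0=t$ and $t_\ell=0$. For each $j$, either $t_j=t_{j+1}$ or $(t_{j+1},t_j)$ is an edge of level $j$. By Cauchy–Schwarz,
$$\|\mathsf M_tv_t\|^2\le2\|\mathsf M_0v_t\|^2+2\ell\sum_{j=0}^{\ell-1}\|(\mathsf M_{t_j}-\mathsf M_{t_{j+1}})v_t\|^2 .$$

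Sum over $t$. The nonzero $v_t$ are orthonormal, so the terms belonging to one edge add up to at most the squared Frobenius norm of that edge's difference. Lemma 5.2 and (12) give
$$\sum_{t=1}^N\|\mathsf M_tv_t\|^2\le2(\ell+1)\Lambda+\frac{8\ell^2}{s^2}(\Delta+\mathcal P).$$

Next apply the first part of Lemma 5.2 at $y_t$ with $u=-\eta v_t$. By (4), $24\eta^2\ell^2/s^2=3/8$ and $6\eta^2(\ell+1)\Lambda\le\Delta/8$. Therefore
$$\mathcal P\le\tfrac18\Delta+\tfrac38(\Delta+\mathcal P)+\tfrac12\mu\eta^2m,$$
which implies $\mathcal P\le\Delta+\mu\eta^2m$.

Insert this into (11) and use $\ell\mu\eta\le\sqrt{\mu\Delta}/(16\ell)\le\theta/4$. We get $\eta\theta m/4\le3\ell\Delta$. Since $\eta\theta=\Delta\sqrt{N/\kappa_{\rm tr}}/(2176\ell^2)$, condition (3) yields

$$m\le2^{15}\ell^3\sqrt{\kappa_{\rm tr}/N}\le\frac N{16\ell}.\tag{13}$$

**Step 5 (compare Gaussian masses).** Suppose that $G(y_t)>G(x_\star)+\Delta/4$ for all $t=1,\dots,N$. Convexity, (9) and $\|z_t-x_\star\|\le4R$ give

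$$\langle\hat g_t,z_t-x_\star\rangle\ge\Delta/4-\zeta-4R\delta\ge\Delta/8 .\tag{14}$$

In particular, every $\hat g_t\ne0$. Hence $\pi(K_N)\le(2/3)^N<e^{-0.4N}$.

Let $b_t$ be the component of $\hat g_t$ orthogonal to $V_N$. By construction, $\|b_t\|\le\theta$. Define the symmetric set
$$U=\Big\{u:\ |\langle v_t,u\rangle|\le\frac R{16N^{11/2}}\ \text{ and }\ |\langle b_t,u\rangle|\le\frac\Delta{16}\ \text{ for all }t\Big\}.$$
For $u\in U$, the projection of $u$ onto $V_N$ has norm at most $R/(16N^5)$. So (8) gives $|\langle\hat g_t,u\rangle|\le\Delta/8$. With (14), this shows that $x_\star+U\subseteq K_N$.

Now let $u\sim\mathcal N(0,\rho^2I)$, and let $X$ be a standard normal variable. Each of the $m$ nontrivial constraints of the first kind has probability $\mathbb P(|X|\le1/(32N^5))\ge N^{-6}$. Since $\rho\theta\le\Delta/48$, each constraint of the second kind has probability at least $\mathbb P(|X|\le3)\ge0.997$.

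Translating a symmetric set by a vector $h$ multiplies its mass under $\mathcal N(0,\rho^2I)$ by at least $e^{-\|h\|^2/(2\rho^2)}$. To see this, pair $u$ with $-u$ and use $\cosh\ge1$. For $h=x_\star-x_0$, the factor is at least $e^{-N/8}$.

By (13), $6m\ln N\le0.26N$. Lemma 2.5 now gives
$$\pi(K_N)\ge e^{-N/8}\,(0.997)^N\,N^{-6m}\ge e^{-0.39N},$$
a contradiction.

**Step 6 (conclude).** Some $y_t$ satisfies $G(y_t)\le G(x_\star)+\Delta/4$. By (7) and (10),
$$F(\hat x)\le G(\hat x)\le F_\star+\frac\Delta8+\frac\Delta4+\frac\Delta{16}<F_\star+\frac\Delta2 .$$
It suffices to run $\lceil\log_2(\Delta_0/\varepsilon)\rceil$ phases. Each uses at most $15\ell N=\mathcal O(\kappa_{\rm tr}^{1/3}\ell^{11/3})$ rounds. □

## B. Lower Bounds

Notation in each subsection is local. We draw a random instance and fix the method's random bits. It suffices to show that, with probability at least $0.7$, the initial gap is at most $\Delta$ and the output is inaccurate. Averaging then gives a fixed instance for the randomized method.

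### B.1. Coordinate-Free Clients

*Proof of Theorem 4.2.* To keep the trace small, the dimension must be comparable to the number of rounds. Braverman et al. (2020) treat this regime with Wishart matrices. We use a Haar unitary matrix.

**Step 1 (construct the instance).** Identify $\mathbb R^{4k}$ with pairs $(x,y)\in\mathbb C^k\times\mathbb C^k$. Fix a unit vector $b$, draw a Haar unitary $Q$, and set
$$\phi_1=a\|y-Qx\|^2,\qquad\phi_2=a\|y-x\|^2-2\operatorname{Re}\langle b,x\rangle .$$
Both Hessians have trace $8ak$. Eliminating $y$ from the optimality conditions gives
$$x_\star=(2a+1)\big[(4a+1)I+a^2(I-Q)^*(I-Q)\big]^{-1}b .$$

Define $r\in(0,1)$ by $(1-r)^2/r=(4a+1)/a^2$. Then $x_\star=\gamma Pb$, where
$$P=\sum_{j\in\mathbb Z}r^{|j|}Q^j\succ0,\qquad\gamma=\frac{2a+1}{4a+1}\cdot\frac{1-r}{1+r}.$$
Here $P$ is the Poisson kernel applied to $Q$. On the unit circle, this kernel has mean square $\nu=(1+r^2)/(1-r^2)$ and maximum at most $2\nu$. Also $\gamma\nu\ge1/4$, and $\nu=\Theta(\sqrt a)$ for large $a$.

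Take $k=\lceil320\nu\rceil$, and let $a$ be a small constant times $\kappa_{\rm tr}^{2/3}$, so that $8ak\le\kappa_{\rm tr}$. Then $\nu=\Theta(\kappa_{\rm tr}^{1/3})$. For small enough $c$, the number of rounds $t$ satisfies $100(4t+1)\le\nu/4$. Set $\Delta=5\gamma$.

**Step 2 (reduce to matrix–vector products).** Only $f_1$ depends on $Q$, and $\phi_1=2a\operatorname{dist}(\cdot,U)^2$, where $U$ is the graph of $Q$. Let $u_1,u_2,\dots$ be the vectors received by client 1. Let $W$ be the real span of their projections onto $U$ and $U^\perp$.

The map equal to $I$ on $W$ and $-I$ on $W^\perp$ preserves $f_1$ and every $u_j$. So all vector replies lie in $W$. If another graph $U'$ gives the same projections, some orthogonal map sends $U$ to $U'$ and fixes $W$ pointwise. The replies for $U$ and $U'$ therefore coincide.

Thus the replies are determined by the projections. The projection of $(x,y)$ onto $U$ is $\frac12(x+Q^*y,\,Qx+y)$. So the method can be simulated with $2t$ products by $Q$ or $Q^*$.

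**Step 3 (bound what the products reveal).** The answers determine $Q$ on a complex subspace $S$ of dimension at most $2t$. Write $Q=C+Q'$, where $C=Q\Pi_S$ and $\Pi_S$ is the orthogonal projector. By invariance of Haar measure and induction on the queries, $Q'$ is conditionally a uniformly random isometry from $S^\perp$ to $(QS)^\perp$.

Its conditional law is unchanged by multiplication by a unit complex number. Averaging over that number shows that $\mathbb E[Q^j\mid\text{answers}]=C^j$ for $j\ge1$.

Choose, from the answers, a unit vector $e$ whose complex span contains the $x$-part of the output. Let $E=S+QS+\mathbb Ce$. Since $\Pi_EC^j=C^j$,
$$\mathbb E\operatorname{tr}(\Pi_EQ^j)=\mathbb E\operatorname{tr}C^j=\mathbb E\operatorname{tr}Q^j=0\qquad(j\ge1).$$
Negative powers follow by conjugation. Therefore
$$\mathbb E\langle e,Pe\rangle\le\mathbb E\operatorname{tr}(\Pi_EP)=\mathbb E\dim E\le4t+1 .$$

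**Step 4 (conclude).** Since $\mathbb EQ^j=0$ for $j\ne0$, we have $\mathbb E\langle b,Pb\rangle=1$ and $\mathbb E\|Pb\|^2=\nu$.

For $j\ne0$, it is known that $\mathbb E|\operatorname{tr}Q^j|^2=\min(|j|,k)$ (Diaconis & Evans, 2001). By conjugation invariance we may average over $b$ on the unit sphere, which gives
$$\mathbb E|\langle b,Q^jb\rangle|^2=\frac{\mathbb E|\operatorname{tr}Q^j|^2+k}{k(k+1)}\le\frac2k .$$
For distinct $j$ these variables are orthogonal, by phase invariance. The fourth power of the Poisson kernel has mean at most $4\nu^3$. Parseval's identity thus gives $\operatorname{Var}\|Pb\|^2\le8\nu^3/k$.

By the Markov and Chebyshev inequalities, with probability at least $0.7$,
$$\langle b,Pb\rangle\le10,\qquad\langle e,Pe\rangle\le10(4t+1),\qquad\|Pb\|^2\ge\nu/2 .$$
On this event, $F(0)-F_\star=\frac\gamma2\langle b,Pb\rangle\le\Delta$. Also $|\langle e,Pb\rangle|^2\le\langle e,Pe\rangle\langle b,Pb\rangle\le\nu/4$. By strong convexity, the gap of the output is at least
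$$\frac{\gamma^2}2\big(\|Pb\|^2-|\langle e,Pb\rangle|^2\big)\ge\frac{\gamma^2\nu}8\ge\frac\gamma{32}=\frac\Delta{160}.\qquad\square$$

### B.2. Few Evaluation Points

*Proof of Theorem 4.3.* We use a locally smoothed maximum, following Guzmán and Nemirovski (2015). Random offsets let us handle randomized queries of any norm.

**Step 1 (construct the instance).** For $d\ge160$, put $p=1+\ln d$, $\beta=1/(8d)$ and $\eta=\beta/d$. Define
$$\Phi(y)=\min_{\tau\in\mathbb R}\Big\{\tau+\frac\eta p\sum_{j=1}^d\Big(\frac{y_j-\tau}\eta\Big)_+^p\Big\}.$$
At the minimizer, the numbers $w_j=((y_j-\tau)/\eta)_+$ satisfy $\sum_jw_j^{p-1}=1$. Hence $\tau\ge\max_jy_j-\eta$ and
$$\max_jy_j-\eta\le\Phi(y)\le\max_jy_j .$$
Coordinates strictly below $\max_jy_j-\eta$ do not affect $\Phi$ near $y$.

The function $\Phi$ is convex, with $\partial_j\Phi=w_j^{p-1}$. By the implicit function theorem, $\Phi$ is $C^2$ and $\partial_j\tau\ge0$. Hölder's inequality gives
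$$\operatorname{tr}\nabla^2\Phi\le\frac{p-1}\eta\sum_jw_j^{p-2}\le\frac{p-1}\eta\,d^{1/(p-1)}\le22d^2\ln d .$$
Take the largest $d$ for which this bound is at most $\kappa_{\rm tr}$. For small enough $c$, the method makes at most $d/160$ queries.

Give every client $\phi(x)=\Phi((\sigma_jx_j-b_j)_j)$. The $\sigma_j$ are uniform signs and the $b_j$ are exponential with mean $\beta$, all independent.

**Step 2 (expose few coordinates per query).** To answer a query $x$, lower a threshold continuously from $+\infty$. When it reaches $|x_j|-b_j$ for an unexposed $j$, expose $(\sigma_j,b_j)$. Stop when the threshold is $2\eta$ below the largest $\sigma_jx_j-b_j$ among all indices exposed so far. The exposed indices then determine $\phi$ near $x$.

About an unexposed index, this procedure reveals only a lower bound on $b_j$. By memorylessness, the excesses over these bounds remain independent exponentials of mean $\beta$. The unexposed signs remain independent and uniform.

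Each newly exposed index has $\sigma_jx_j=|x_j|$ with probability at least $1/2$. After the first such index, the threshold moves at most $2\eta$ further. So a query exposes at most $2+2\eta d/\beta=4$ new indices in expectation.

**Step 3 (conclude).** By Markov's inequality, at most $d/4$ indices are exposed, with probability at least $0.9$. By Hoeffding's inequality, the set $\mathcal J=\{j:b_j\le\beta\}$ has at least $d/2$ elements, with probability at least $0.9$.

Given both events, some unexposed $j\in\mathcal J$ has $\sigma_j\hat x_j\ge0$, except with probability at most $2^{-d/4}$. In that case $F(\hat x)\ge-2\beta=-1/(4d)$. On the other hand, $F_\star\le F(-\sigma/d)\le-1/(2d)$. So the gap is at least $1/(4d)$.

Finally, bounding the maximum below by the average over $\mathcal J$ gives $F_\star\ge-1/(2|\mathcal J|)-2\beta\ge-5/(4d)$. Since $F(0)\le0$, the claim follows with $\Delta=5/(4d)$. □

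## C. Extensions

### C.1. Stochastic Gradients

*Proof of Corollary 6.1.* It suffices to implement each Round with error at most $\delta$.

**Step 1 (train the noise matrix).** By Lemma A.1, $A_i(x)$ lies in $\mathcal A=\{A:0\preceq A\preceq(\ell-1)I\}$. By (5), $J_i(x,\cdot)$ is $\alpha$-strongly convex on $\mathcal A$ in the Frobenius norm, with $\alpha=\lambda_is^2$.

Let $q$ and $q'$ be independent stochastic gradients of $\phi_i$ at $x+s(\ell I-A)\xi$ and at $x$. Then
$$-\tfrac s2\big[(q-q')\xi^\top+\xi(q-q')^\top\big]+\lambda_is^2(e^A-I)$$
is unbiased for $\nabla_AJ_i$. On $\mathcal A$, its second moment is at most $B_i^2$, where $B_i=\mathcal O(sd(\Lambda_is\ell+\sigma))$.

Projected SGD with step $1/(\alpha k)$ at iteration $k$ satisfies $\mathbb E\|A_K-A_i(x)\|_F^2\le4B_i^2/(\alpha^2K)$ (Rakhlin et al., 2012, Lemma 1).

**Step 2 (estimate the message).** The exact message is a $\Lambda_is$-Lipschitz function of $A$. Estimate it at $A_K$ by averaging $K$ fresh samples, each of variance at most $\sigma^2+d\Lambda_i^2s^2\ell^2$.

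Since $\Lambda_i/\lambda_i\le e^\ell$, the root-mean-square error of the average over clients is
$$\mathcal O\big(e^\ell d(\sqrt{\Lambda\Delta}+\sigma)/\sqrt K\big).$$
Every phase has $\Delta\ge\varepsilon$. So the error exceeds $\delta/2$ with probability
$$\mathcal O\big(e^{2\ell}N^4d^2(\kappa_{\rm tr}+\sigma^2/(\mu\varepsilon))/K\big).$$
Both $e^\ell$ and $N$ are polynomially bounded in $\kappa_{\rm tr}$. A union bound over rounds gives the stated number of stochastic gradients.

**Step 3 (quantize).** Round each coordinate to the nearest multiple of $\delta/\sqrt d$. This adds error at most $\delta/2$. By (8), each coordinate of the resulting integer sum over clients has absolute value at most $128nN^7\sqrt d$. The sum is therefore determined by residues modulo any integer exceeding twice this bound. Each residue takes $\mathcal O(\log(2nd\kappa_{\rm tr}))$ bits. □

### C.2. Convex and Nonsmooth Losses

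*Proof of Corollary 6.2.* For the first claim, take $\mu=\varepsilon/R_0^2$ and $F=\bar\phi+\frac\mu2\|\cdot\|^2$. Then $F_\star\le\min\bar\phi+\varepsilon/2$ and $F(0)-F_\star\le\Lambda R_0^2$. Apply Theorem 3.1 with accuracy $\varepsilon/2$ and $\kappa_{\rm tr}=\Lambda R_0^2/\varepsilon$.

For the second, let $\phi_i^r(x)=\mathbb E\phi_i(x+r\xi)$. As a function of $r$, this is convex and bounded by $\phi_i(x)+wr$, so its derivative is at most $w$. By the heat equation, that derivative equals $r\operatorname{tr}\nabla^2\phi_i^r(x)$. With $r=\varepsilon/(2w)$, we get
$$\operatorname{tr}\nabla^2\phi_i^r\le2w^2/\varepsilon,\qquad\phi_i\le\phi_i^r\le\phi_i+\varepsilon/2 .$$

Add the regularizer with $\mu=\varepsilon/(2R_0^2)$. The resulting $F$ satisfies $F\ge\bar\phi$, $F_\star\le\min\bar\phi+3\varepsilon/4$ and $F(0)-F_\star\le2wR_0$. Apply Theorem 3.1 with accuracy $\varepsilon/4$ and $\kappa_{\rm tr}=4w^2R_0^2/\varepsilon^2$. □
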